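\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Extracting Formulae in Many-Valued Logic\\ from ReLU Networks by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and B\"olcskei that the maps $[0,1]^n\to[0,1]$ realized by rectified linear unit (ReLU) networks with integer weights are exactly the truth functions of \Luka infinite-valued logic. Every neuron is written as a signed sum of truth functions. Applying the ReLU then amounts to cancelling each positive summand against each negative one and discarding what is left of the negative ones. The proof is constructive, relies on no external result, and covers rational and real weights as well.
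\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{N}{eural} networks with the ReLU nonlinearity $\rho(t)=\max\{0,t\}$ can be read as formulae in \Luka infinite-valued logic, here called many-valued (MV) logic. Specifically, Zhang and B\"olcskei~\cite[Theorem~3.2]{ZB24} showed that a map $[0,1]^n\to[0,1]$ is realized by a ReLU network with integer weights if and only if it is the truth function of an MV formula. Related results for networks with the clipped nonlinearity $\sigma(t)=\min\{1,\rho(t)\}$ had been obtained in~\cite{ADG02,DGL13}.

Turning a formula into a network is routine. The difficulty lies in the opposite direction, because the quantities inside a network can be negative or large, while every subformula of a formula is confined to $[0,1]$. Two questions arise:
\begin{enumerate}
\item How can a quantity outside $[0,1]$ be recorded by formulae?
\item How does $\rho$ act on such a record?
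\end{enumerate}
In~\cite{ZB24}, the range of every neuron is bounded and cut into slices of unit height. This produces a second network, with nonlinearity $\sigma$, whose neurons are translated into formulae by a recursion on their weights going back to~\cite{RR58,Mun94}.

We shall instead record a quantity as an \emph{arbitrary} signed sum of truth functions. As no normal form has to be maintained, the affine layers require no work. The nonlinearity is handled by a single operation, namely subtracting from a positive and a negative summand their minimum. The range bounds, the second network, and the recursion with its underlying identity all disappear. So do the separate constructions that~\cite{ZB24} uses for rational and for real weights. Section~\ref{sec:proof} contains the entire proof, Section~\ref{sec:existing} compares it with earlier ones, and Section~\ref{sec:ext} treats non-integer weights.

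The ingredients are classical. The \emph{statement} of our only lemma is known from the theory of lattice-ordered groups. It follows from Mundici's equivalence~\cite{Mun86} and is contained in a theorem stated by Dubuc and Poveda~\cite[Theorem~1.5(b)]{DP14}, who also work with signed sums and use the observation in our Step~3. Pairwise cancellation is the additive form of reducing a fraction factor by factor. It is akin to Riesz refinement~\cite{Bir67} and to subword reversing~\cite{Deh11}. The contribution of this paper is to show that one round of such cancellations per neuron suffices for a complete proof of the theorem. We are not aware of an earlier proof along these lines.

\section{MV Logic}\label{sec:logic}

Only the following operations on real numbers will be needed.

\begin{definition}[\cite{CDM00}]\label{def:standard}
The standard MV algebra $\mathcal{I}$ is the interval $[0,1]$ with the constant $0$ and the operations $a\oplus b=\min\{1,a+b\}$ and $\lnot a=1-a$. We abbreviate $1:=\lnot 0$, $a\odot b:=\lnot(\lnot a\oplus\lnot b)$, and $a\ominus b:=\lnot(\lnot a\oplus b)$.
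\end{definition}

Written out, the last operation reads
\begin{equation}\label{eq:minus}
a\ominus b=1-\min\{1,1-a+b\}=a-\min\{a,b\}.
\end{equation}

An MV term $\tau(x_1,\ldots,x_n)$ is an expression built from $0$ and the variables by means of $\lnot$ and~$\oplus$. Evaluating it in $\mathcal{I}$ gives its truth function, or term function, $\tau^{\mathcal{I}}:[0,1]^n\to[0,1]$ (see Definition~\ref{def:term}). The term functions thus include $0,1,x_1,\ldots,x_n$ and are closed under $\lnot$, $\oplus$, and $\ominus$. All operations on functions, and all relations between them, are understood pointwise on $[0,1]^n$. Empty sums, with respect to $+$ or $\oplus$, equal~$0$.

\section{Extraction of formulae in MV logic by cancellation}\label{sec:proof}

A ReLU network alternates affine maps with componentwise applications of $\rho$ (see Definition~\ref{def:net}). Biases count as weights. The theorem to be proved is the following.

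\begin{theorem}[\cite{ZB24}]\label{thm:main}
Let $n\in\mathbb{N}$. Every MV term $\tau(x_1,\ldots,x_n)$ admits a ReLU network $\Phi$ with integer weights such that $\Phi=\tau^{\mathcal{I}}$ on $[0,1]^n$. Conversely, every ReLU network $\Phi$ with integer weights that maps $[0,1]^n$ into $[0,1]$ admits an MV term $\tau(x_1,\ldots,x_n)$ such that $\tau^{\mathcal{I}}=\Phi$ on $[0,1]^n$.
\end{theorem}

For the first statement, we express the connectives through $\rho$, as in~\cite{ZB24}. For $a,b\in[0,1]$,
\begin{equation}\label{eq:forward}
0=\rho(0),\qquad \lnot a=\rho(1-a),\qquad a\oplus b=\rho\bigl(1-\rho(1-a-b)\bigr).
\end{equation}
Hence $\tau^{\mathcal{I}}$ can be computed from $x_1,\ldots,x_n$ in some number $K\geq0$ of stages, where stage $k$ applies $\rho$ to an integer affine function $\lambda_k$ of the $n+k-1$ values available so far. Set $W_k(y)=(y,\lambda_k(y))$. All available values are nonnegative, so $\rho\circ W_k$ retains them and appends the new one. With $W_{K+1}$ selecting the coordinate that holds the result, $\Phi=W_{K+1}\circ\rho\circ W_K\circ\cdots\circ\rho\circ W_1$ is the required network.

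For the converse, call a function $f:[0,1]^n\to\mathbb{R}$ a \emph{signed sum} if
\begin{equation}\label{eq:signed}
f=(a_1+\cdots+a_p)-(b_1+\cdots+b_q)
\end{equation}
for some $p,q\geq0$ and term functions $a_i,b_j$, not necessarily distinct. Here $+$ and $-$ are the ordinary operations on real numbers. We follow signed sums through the network in three steps.

\textit{Step 1}: Pass through an affine map. The inputs $x_1,\ldots,x_n$ and the constant $1$ are signed sums, and so are sums and differences of signed sums. An affine map with integer weights therefore takes signed sums to signed sums.

\textit{Step 2}: Pass through the nonlinearity.

\begin{lemma}\label{lem:cancel}
If $f$ is a signed sum, then $\rho(f)$ is a sum of term functions.
\end{lemma}

\begin{IEEEproof}
Write $f$ as in~\eqref{eq:signed}. Visit the $pq$ index pairs $(i,j)$ once each, in any order, and replace the current summands $a_i,b_j$ by new term functions according to
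\begin{equation}\label{eq:cancel}
(a_i,\,b_j)\ \longleftarrow\ (a_i\ominus b_j,\ b_j\ominus a_i).
\end{equation}
By~\eqref{eq:minus}, this subtracts $\min\{a_i,b_j\}$ from both, so it preserves~\eqref{eq:signed} and achieves $\min\{a_i,b_j\}=0$. Later replacements keep this minimum at $0$, since summands never increase and remain nonnegative. In the end, $\min\{a_i,b_j\}=0$ for all $i,j$. At each point of $[0,1]^n$, therefore, all the $a_i$ vanish or all the $b_j$ vanish. In either case, $\rho(f)=a_1+\cdots+a_p$.
\end{IEEEproof}

\textit{Step 3}: Read off the formula. Steps 1 and 2, applied layer by layer, show that $\Phi$ is a signed sum. As $\Phi\geq0$, Lemma~\ref{lem:cancel} gives $\Phi=\rho(\Phi)=a_1+\cdots+a_p$ with term functions $a_i$. As $\Phi\leq1$, no partial sum exceeds $1$, and hence
\[
\Phi=a_1\oplus\cdots\oplus a_p
\]
is a term function. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

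\medskip
The three steps form an extraction algorithm. It stores two lists of MV terms per neuron and rewrites them by~\eqref{eq:cancel}, without ever evaluating or comparing functions. We illustrate it on the hat function
\[
g(x)=\rho(2x)-2\rho(2x-1),
\]
simplifying terms along the way for readability. The first neuron, whose values go up to $2$, is simply recorded as $x+x$. The second has input $x+x-1$. With a semicolon separating positive from negative summands, cancellation gives
\[
(x,\,x\,;\,1)\ \longrightarrow\ (0,\,x\,;\,\lnot x)\ \longrightarrow\ (0,\,x\ominus\lnot x\,;\,\lnot x\ominus x),
\]
so that $\rho(2x-1)=x\ominus\lnot x=x\odot x=:c$. The output is now $g=x+x-c-c$. Since $c\leq x$, visiting the pairs $(1,1)$ and $(2,2)$ reduces both negative summands to $0$, after which the other two pairs change nothing. We obtain
\begin{equation}\label{eq:hat}
g=\bigl(x\ominus(x\odot x)\bigr)\oplus\bigl(x\ominus(x\odot x)\bigr).
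\end{equation}

\section{Existing proofs and related results}\label{sec:existing}

We now compare Steps 1--3 with the other routes to the converse statement in Theorem~\ref{thm:main} that are known to us.

{\em Clipped networks.} The proof in~\cite{ZB24}, whose three-step scheme is retained in~\cite{ZB26}, first bounds the input $t$ of each neuron by a number $B$ and rebuilds the network using $\rho(t)=\sum_{k=0}^{\lfloor B\rfloor}\sigma(t-k)$. It then establishes, by distinguishing four cases, the identity~\cite{RR58,Mun94}
\begin{equation}\label{eq:RR}
\sigma(h+x_i)=(\sigma(h)\oplus x_i)\odot\sigma(h+1)
\end{equation}
for affine $h$. A recursion based on~\eqref{eq:RR}, with $\sigma(t)=1-\sigma(1-t)$ accounting for negative weights, turns each $\sigma$-neuron into a term. These terms are finally substituted into one another. In Section~\ref{sec:proof}, the rule~\eqref{eq:cancel} takes the place of both the conversion and the recursion, and only the pass through the layers remains.

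{\em McNaughton's theorem.} Every continuous piecewise linear map $[0,1]^n\to[0,1]$ with finitely many pieces, all with integer coefficients, is a term function~\cite{McN51}. This implies the converse statement at once, but contains all of its difficulty. The proofs in~\cite{Mun94,Agu98,DP11} use, respectively, unimodular triangulations, a min--max representation, and a Chinese remainder theorem for MV algebras. They do so on top of the fact that $\sigma(h)$ is a term function for integer affine $h$~\cite[3.1.9]{CDM00}, which is what the recursion based on~\eqref{eq:RR} provides. One can shorten this route by expanding the network directly into a minimum of maxima of affine functions, but that fact is still required. Here it is a by-product, since Lemma~\ref{lem:cancel} gives $\sigma(h)=\min\{1,a_1+\cdots+a_p\}=a_1\oplus\cdots\oplus a_p$.

{\em Lattice-ordered groups.} In algebraic language, Steps 2 and 3 say that the group generated by the term functions is a lattice and that its unit interval consists of the term functions. This can be deduced from the equivalence between MV algebras and unital abelian lattice-ordered groups~\cite{Mun86}, whose standard proof develops the arithmetic of normal forms called good sequences~\cite{CDM00}. Dubuc and Poveda avoid good sequences and state the corresponding fact for every MV subalgebra of a unit interval~\cite[Theorem~1.5(b)]{DP14}. The argument written out for it in the arXiv version is the replacement of $+$ by $\oplus$ in a sum without negative summands. Lemma~\ref{lem:cancel} supplies the removal of the negative summands.

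{\em Rescaling.} Two recent works scale the activations of networks with rational weights into $[0,1]$. Heiman, Kuusisto, and Turunen~\cite{HKT26} obtain equivalences, up to scaling, with logics that have additional constants or connectives. Preto and Finger~\cite{PF26} obtain representations of polynomial size by means of auxiliary variables constrained by further formulae. These conclusions differ from Theorem~\ref{thm:main}, which asks for a single MV term in the original variables.

The simplification offered here concerns the proof, and we make no claim that the resulting formulae are shorter. For instance, \eqref{eq:hat} contains six occurrences of $x$, whereas the term found for $g$ in~\cite{ZB24} contains four.

\section{Extensions to Rational and Real Weights}\label{sec:ext}

Steps 1--3 use only that the term functions take values in $[0,1]$, include $0,x_1,\ldots,x_n$, and are closed under $\lnot$ and $\oplus$. They therefore remain valid when connectives are added, with signed sums formed from the enlarged class of term functions. This yields both extensions given in~\cite[Sec.~VI]{ZB24}.

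\subsection{The Rational Case}

The terms of Rational \Luka logic~\cite{Ger01}, called divisible MV (DMV) terms, may also contain the unary connectives $\delta_k$, $k=1,2,\ldots$, which are evaluated as $\delta_k a=a/k$.

\begin{theorem}[\cite{ZB24}]\label{thm:rational}
A map $[0,1]^n\to[0,1]$ is the term function of a DMV term if and only if it is realized by a ReLU network with rational weights.
\end{theorem}

\begin{IEEEproof}
To build a network from a term, add $\delta_k a=\rho(a/k)$ to~\eqref{eq:forward}. Conversely, applying $\delta_k$ to every summand divides a signed sum by $k$. Step 1 hence holds for rational weights, and Steps 2 and 3 apply verbatim.
\end{IEEEproof}

\subsection{The Real Case}

The terms of the logic $\mathbb{R}\mathcal{L}$~\cite{DL14}, called Riesz MV (RMV) terms, may instead contain the unary connectives $\Delta_r$, $r\in[0,1]$, which are evaluated as $\Delta_r a=ra$.

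\begin{theorem}[\cite{ZB24}]\label{thm:real}
A map $[0,1]^n\to[0,1]$ is the term function of an RMV term if and only if it is realized by a ReLU network with real weights.
\end{theorem}

\begin{IEEEproof}
To build a network from a term, add $\Delta_r a=\rho(ra)$ to~\eqref{eq:forward}. Conversely, applying $\Delta_r$ to every summand multiplies a signed sum by $r$, and every real number is an integer multiple of some $r\in[0,1]$. Step 1 hence holds for real weights, and Steps 2 and 3 apply verbatim.
\end{IEEEproof}

\appendices

\section{MV terms}

\begin{definition}[\cite{CDM00}]\label{def:term}
The MV terms in $x_1,\ldots,x_n$ form the smallest set of strings that contains $0,x_1,\ldots,x_n$ and, together with $\tau$ and $\gamma$, contains $\lnot\tau$ and $(\tau\oplus\gamma)$. Their term functions on $[0,1]^n$ are defined recursively: $0^{\mathcal{I}}$ is the zero function, $x_i^{\mathcal{I}}$ is the $i$-th coordinate function, $(\lnot\tau)^{\mathcal{I}}=1-\tau^{\mathcal{I}}$, and $(\tau\oplus\gamma)^{\mathcal{I}}=\min\{1,\tau^{\mathcal{I}}+\gamma^{\mathcal{I}}\}$.
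\end{definition}

\section{ReLU networks}

\begin{definition}\label{def:net}
Given positive integers $L,N_0,\ldots,N_L$ with $N_0=n$ and $N_L=1$, and affine maps $W_\ell:\mathbb{R}^{N_{\ell-1}}\to\mathbb{R}^{N_\ell}$, $W_\ell(y)=A_\ell y+v_\ell$, the associated ReLU network is
\[
\Phi=W_L\circ\rho\circ W_{L-1}\circ\cdots\circ\rho\circ W_1,
\]
where $\rho$ is applied to each component and $\Phi=W_1$ if $L=1$. Its weights are the entries of the matrices $A_\ell$ and of the vectors $v_\ell$. It realizes a map $f$ on $[0,1]^n$ if $\Phi=f$ there.
\end{definition}

\end{document}
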